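# A Short Proof of the Best-of-Both-Worlds Bounds for Federated Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the adversarial and stochastic regret bounds for FedFTRL, the federated bandit algorithm of Hu, Wang and Chen (2026). The existing analysis argues by induction that no action probability can more than double while feedback is in transit. We avoid this step by bounding the expected probability mass that is undersampled. The proof uses three elementary lemmas.

We also show by example that the original statement needs two repairs, one in an additive term and one in the message size. After adjusting the constants in the learning rates and summing the corrections along a tree, we obtain all three of its conclusions, with constants no larger than those stated. The same proof covers the original rates, with $\sqrt{KD}$ in place of $\sqrt D$ in the adversarial bound and a factor of 3 in the stochastic bound.

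## 1 Introduction

In a federated bandit problem, $V$ agents on a graph repeatedly choose among $K$ arms. An agent sees only its own loss but is judged by the loss averaged over the network, so it must learn through its neighbors. Hu et al. (2026) proposed FedFTRL for this problem. Their main theorem gives every agent regret of order $\sqrt T$ against an adversary and of order $\log T$ under stochastic losses, with messages of size $O(K)$. Neither the regime nor the horizon is known in advance.

The difficulty is that a loss estimate is weighted by the sampling distribution of one round but used several rounds later. Its variance may be large if the distribution has moved in between. Hu et al. control this movement for every arm on every sample path, which takes up most of their lemmas.

We instead compare all agents with one virtual learner. Inside the analysis, we discard the part of each estimate that is too large for this learner. The cost is a total variation quantity that we call the *mismatch*. In the adversarial regime it is bounded by the triangle inequality. In the stochastic regime it is bounded by a small multiple of itself plus terms of a kind already present.

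| Step | Hu et al. (2026) | This paper |
|---|---|---|
| Reference learner | $VT$ staggered rounds | $T$ rounds with a fixed delay |
| Movement during the delay | pathwise induction | one inequality in expectation |
| Regret decomposition | one for each regime | one for both |
| Entropy term | imported lemma | Cauchy–Schwarz |
| Auxiliary statements | seven facts, nine lemmas | three lemmas |

Table 1: Ingredients of the two proofs.

This paper makes two contributions.

- We prove both regret bounds from first principles, without a pathwise drift lemma or any imported regret bound (Theorem 1).
- We identify two places where the original statement fails (Section 6), and we repair both without weakening the stated bounds.

## 2 Related Work

**Federated bandits.** Zhu et al. (2021) and Zhang et al. (2025) treat the decentralized stochastic problem. Yi & Vojnovic (2023) obtain adversarial regret $O(T^{2/3})$. The algorithm and theorem studied here are due to Hu et al. (2026); we quote their numbering and constants from the version submitted for review. Qiu et al. (2026) reduce the problem to delayed bandits using blocks and accelerated gossip. They obtain a better dependence on the spectral gap, as well as best-of-both-worlds bounds. Their algorithm takes the horizon as input and freezes its distribution within blocks, so their analysis does not cover FedFTRL.

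**Best-of-Both-Worlds.** Self-bounding arguments and centered loss estimates appear in Wei & Luo (2018) and Zimmert & Seldin (2021). Lee & Orabona (2025) give a single-agent proof without convex conjugates. The hybrid regularizer for delays is due to Zimmert & Seldin (2020). Masoudian et al. (2022) analyze it in the stochastic regime through a time-shifted regret, which we keep, and a pathwise drift lemma, which we avoid.

We borrow three further ideas. Dividing a loss by the larger of an old and a new probability is the delay-adapted estimator of Jin et al. (2022); here it appears only in the proof. Bounding the expected movement of exponential weights follows Cesa-Bianchi et al. (2019). Unrolling the gossip recursion follows Duchi et al. (2012).

## 3 Preliminaries

There are $V\ge2$ agents and $K\ge2$ arms. The agents form a connected undirected graph of diameter $D$. They know a doubly stochastic matrix $P$ whose off-diagonal entries are positive exactly on the edges, and whose second singular value is $\sigma<1$.

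In round $t$, agent $v$ draws $k_{v,t}\sim x_{v,t}$ using private randomness and observes that coordinate of $\ell_{v,t}\in[0,1]^K$. In the *adversarial regime*, the loss vectors are fixed in advance. In the *stochastic regime*, they are independent across agents and rounds, with a law depending only on $v$.

Let $\mu_t=\frac1V\sum_v\mathbb E\ell_{v,t}$, let $k^*$ minimize $\sum_{t\le T}\mu_t(k)$, and put $\nu_t=\mu_t-\mu_t(k^*)\mathbf 1$. The individual pseudo-regret is
$$R_T(v)=\sum_{t\le T}\mathbb E\langle x_{v,t},\nu_t\rangle .$$
In the stochastic regime $\nu_t(k)=\Delta_k$. As in Hu et al., we assume $\Delta_k>0$ for $k\ne k^*$.

The network enters the bounds through
$$C_t=\frac{\min\{\log(Vt),\sqrt V\}}{1-\sigma}+2+D,\qquad \tau=\frac{\log V}{1-\sigma},\qquad C=C_1=\tau+2+D .$$
The matrix $P$ contracts the subspace $\mathbf 1^\perp$ by $\sigma\le e^{\sigma-1}=V^{-1/\tau}$, so
$$\|P^ne_v-\mathbf 1/V\|_2\le\sqrt{1-1/V}\;V^{-n/\tau}.\tag{1}$$
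Since $P^{D-1}$ has a zero entry, (1) gives $D-1\le\tau$. Hence $C\ge2D+1$.

**Notations.** Vector inequalities and absolute values are coordinatewise. For distributions $x,y$ on the arms, let
$$\mathrm{TV}(x,y)=\sum_k(x_k-y_k)_+,\qquad H(x)=\sum_kx_k\log\frac1{x_k},\qquad S(x)=\sum_{k\ne k^*}\sqrt{x_k}.$$
Using $\sqrt{1-x_{k^*}}\le S(x)$, we have
$$\sum_k\sqrt{x_k}-1\le S(x)\le\sqrt K,\qquad \sum_k\sqrt{x_k(1-x_k)}\le2S(x).\tag{2}$$
We write $\mathbb E_t$ for expectation given the rounds before $t$. Loss estimates with a nonpositive time index are zero.

## 4 Algorithm

We describe FedFTRL with its cumulative losses and regularizer divided by $V$. For parameters $\alpha$ and $\omega$, set $\beta=48D(K-1)^{1/3}$ and
$$a_t=\sqrt{\frac{\alpha^2t}V+\omega^2},\qquad b_t=\sqrt{\frac{4\alpha^2C_tt}{\log K}+(16C_t)^2+\beta^2},\qquad \theta_t=\frac{12C_t}{b_t}.$$
In the notation of Hu et al., $\eta_t^{-1}=Va_t$ and $\gamma_t^{-1}=Vb_t$. Their *original rates* are $(\alpha,\omega)=(4,52\sqrt D)$. Our *adjusted rates* are $(\alpha,\omega)=(1,0)$.

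Put $h_0=0$, and for $t\ge1$ define
$$h_t(x)=2a_t\Big(\sum_k\sqrt{x_k}-1\Big)+b_tH(x),\qquad X_t(z)=\arg\min_x\{\langle x,z\rangle-h_t(x)\},$$
where $x$ ranges over the simplex.

**Algorithm 1 (FedFTRL, agent $v$).** Start from $z_{v,1}=0$. In each round $t$:

1. Draw $k_{v,t}$ from $x_{v,t}=X_t(z_{v,t})$.
2. Form the estimates
$$\hat\ell_{v,t}(k)=\frac{\ell_{v,t}(k)\mathbb I(k_{v,t}=k)}{x_{v,t}(k)},\qquad \tilde\ell_{v,t}(k)=\frac{\ell_{v,t}(k)\mathbb I(k_{v,t}=k)}{\max\{x_{v,t}(k),\theta_t\}}.$$
3. Exchange messages with the neighbors and set
$$z_{v,t+1}=\sum_{u=1}^VP_{uv}z_{u,t}+\tilde\ell_{v,t}+r_{t-d},\qquad\text{where } r_s=\frac1V\sum_u(\hat\ell_{u,s}-\tilde\ell_{u,s}).\tag{3}$$

### 4.1 The Truncated Loss Estimator

The bounded part $\tilde\ell$ of each estimate spreads by gossip. The remainder $r_s\ge0$ is added by all agents at once, $d$ rounds later.

Equation (3) fixes two details of the original pseudocode in the way its analysis requires. The gossip sum includes $u=v$. Also, the correction carries no extra factor $V$, since with that factor the two parts would not add up to the unbiased estimate.

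### 4.2 The Communication

The proof applies to either of two ways of delivering $r_s$.

*Flooding*, used by Hu et al., relays every nonzero $\hat\ell_{u,s}-\tilde\ell_{u,s}$ as a separate record. Here $d=D+1$, and messages have size $O(K+VD)$.

*Tree summation* uses a common breadth-first tree, which every agent can compute from $P$. In round $s+D-j$, an agent at depth $j\ge1$ sends its parent the sum of the round-$s$ corrections in its subtree. In round $s+D+j$, an agent at depth $j\ge0$ sends $r_s$ to its children. Here $d=2D$ suffices. Each message consists of $z_{v,t}$, one partial sum and one total, so it has at most $3K$ numbers.

**Theorem 1.** *Run FedFTRL with the adjusted rates and either delivery rule. For every agent $v$ and every $T$, the regret in the adversarial regime satisfies*
$$R_T(v)\le13\sqrt{KT/V}+13\sqrt{C_TT\log K}+58D(K-1)^{1/3}\log K+20C_T\log K,\tag{4}$$
*and the regret in the stochastic regime satisfies*
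$$R_T(v)\le\sum_{k\ne k^*}\frac{90\log T}{V\Delta_k}+\sum_{k\ne k^*}\frac{180C_T}{\Delta_k\log K}.\tag{5}$$
*With the original rates, (4) holds after adding $125\sqrt{KD}$ to its right side, and (5) holds after multiplying its right side by 3. Under tree summation, every message has size $O(K)$.*

**Remark 1.** Theorem 1 of Hu et al. has the same leading terms. Its adversarial bound has 72 and 24 in place of 58 and 20, and an extra $156\sqrt D$. Its stochastic bound has three extra nonnegative terms. Thus (4) and (5) imply both of their inequalities. Section 6 shows that the original rates cannot achieve their adversarial bound, and that flooding cannot achieve message size $O(K)$ uniformly over networks.

## 5 Proof of Theorem 1

Both choices of rates and both delivery rules satisfy
$$d\le2D\le C,\qquad b_t\ge24d\ge48,\qquad\theta_t\le1,\qquad\|\tilde\ell_{v,s}\|_\infty\le\frac{b_t}{12C}\quad(s\le t).\tag{6}$$

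The virtual learner receives the exact average estimates with delay $d$:
$$m_t=\frac1V\sum_v\hat\ell_{v,t},\qquad L_t=\sum_{s<t}m_s,\qquad p_t=X_t(L_{t-d}),\qquad q_t=p_{t+d}.$$
Note that $\mathbb E_tm_t=\mu_t$, and that $q_t=X_{t+d}(L_t)$ is determined before round $t$. Define the *penalty* and the *mismatch* by
$$\pi_t=(h_t-h_{t-1})(p_t)\ge0,\qquad U_t=\frac1V\sum_{v,k}\Big(q_t(k)-\tfrac43x_{v,t}(k)\Big)_+ .$$
Their expected totals are $\Pi=\sum_{t\le T}\mathbb E\pi_t$ and $U=\sum_{t\le T-d}\mathbb EU_t$.

The following three lemmas are proved in Sections 8–10.

**Lemma 1 (Sensitivity).**

(a) *If $g\ge0$, $x=X_t(z)$ and $y=X_t(z+g)$, then $|\log(y_k/x_k)|\le\|g\|_\infty/b_t$ for all $k$, and $\mathrm{TV}(x,y)\le\langle x,g\rangle/b_t$.*

(b) *$\mathbb E\,\mathrm{TV}(X_t(L_s),X_t(L_{s+1}))\le1/b_t$ for all $s$.*

(c) *$\mathrm{TV}(X_t(L_{t+1-d}),p_{t+1})\le\pi_{t+1}/b_t$.*

**Lemma 2 (Agents track the virtual learner).** *For all $v$ and $t$,*
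$$e^{-1/6}p_t\le x_{v,t}\le e^{1/6}p_t\qquad\text{and}\qquad\mathbb E\,\mathrm{TV}(x_{v,t},p_t)\le4C/b_t .$$

**Lemma 3 (Regret of the virtual learner).**
$$\sum_{t\le T-d}\mathbb E\Big\langle q_t,\nu_t-\frac{|\nu_t|}{b_t}\Big\rangle\le\Pi+\frac{49}{48}U+\sum_{t\le T}\frac{3\,\mathbb ES(p_t)}{Va_t}.$$

Both regimes use the same estimate of the penalty. Put $C_0=0$, $\rho_t=\sqrt{tC_t}$, and
$$I=2\omega\sqrt K+(\beta+16C_T)\log K\ \ge\ 27d .$$
The numbers $a_t$ and $b_t$ are Euclidean norms of vectors with nondecreasing coordinates. Each increment is therefore at most the sum of the coordinate increments. Together with (2) and $H\le\log K$, this gives
$$\Pi\le I+2\alpha\sum_{t\le T}\Big[\frac{\sqrt t-\sqrt{t-1}}{\sqrt V}\,\mathbb ES(p_t)+\frac{\rho_t-\rho_{t-1}}{\sqrt{\log K}}\,\mathbb EH(p_t)\Big].\tag{7}$$

### 5.1 Adversarial Bound

Lemma 1(b,c) gives $\mathbb E\,\mathrm{TV}(p_t,p_{t+1})\le(1+\mathbb E\pi_{t+1})/b_t$. We pass from $x_{v,t}$ to $p_t$ by Lemma 2, and then to $q_t$ in $d$ such steps. By (6), every agent satisfies
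$$\sum_{t\le T-d}\mathbb E\,\mathrm{TV}(x_{v,t},q_t)\le W:=5C\sum_{t\le T}\frac1{b_t}+\frac\Pi{24}.$$
Hence $U\le W$, and replacing $x_{v,t}$ by $q_t$ in the regret costs at most $W$. The last $d$ rounds cost at most $d$. Lemma 3, with $|\nu_t|\le\mathbf 1$ and $C\ge3$, now yields
$$R_T(v)\le d+1.1\,\Pi+\frac{3\sqrt K}V\sum_{t\le T}\frac1{a_t}+10.5\,C\sum_{t\le T}\frac1{b_t}.$$

The two sums are at most $2\sqrt{VT}/\alpha$ and $\sqrt{T\log K/C}/\alpha$. By (7), $\Pi\le I+2\alpha\sqrt{KT/V}+2\alpha\sqrt{C_TT\log K}$. Therefore
$$R_T(v)\le\Big(2.2\alpha+\frac6\alpha\Big)\sqrt{KT/V}+\Big(2.2\alpha+\frac{10.5}\alpha\Big)\sqrt{C_TT\log K}+1.2\,I .$$
Both coefficients are below 13 for $\alpha\in\{1,4\}$. Substituting $I$ proves the two adversarial claims.

### 5.2 Stochastic Bound

**Bounding the mismatch.** We pass from $q_s$ to $q_{s+1}$ in three moves: add $r_s$ to the losses, add the truncated part $m_s-r_s$, and update the regularizer. Lemma 1 bounds the first and third moves in total variation. By Lemma 1(a) and (6), the second multiplies each probability by at most $e^{1/(12C)}$. So there is a vector $\xi_s\ge0$ with
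$$q_{s+1}\le e^{1/(12C)}(q_s+\xi_s),\qquad\|\xi_s\|_1\le\frac{\langle q_s,r_s\rangle+\pi_{s+d+1}}{b_s}.$$
For $s\le0$ both distributions are uniform, and we take $\xi_s=0$.

Iterate this $d\le C$ times, starting from $q_{t-d}=p_t\le e^{1/6}x_{v,t}$. Since $e^{1/12}e^{1/6}\le\frac43$, we get
$$U_t\le e^{1/12}\sum_{s=t-d}^{t-1}\|\xi_s\|_1.\tag{8}$$

To bound $\langle q_s,r_s\rangle$, note that $\mathbb E_sr_s(k)\le\frac1V\sum_v(1-x_{v,s}(k)/\theta_s)_+$. For $x,\theta\in(0,1]$,
$$x(1-x/\theta)_+\le\min\{\theta/4,\ x(1-x)\}\le\tfrac12\sqrt{\theta x(1-x)} .$$
Split $q_s\le\frac43x_{v,s}+(q_s-\frac43x_{v,s})_+$. Then (2) and Lemma 2 give
$$\mathbb E_s\langle q_s,r_s\rangle\le U_s+\tfrac43e^{1/12}\sqrt{\theta_s}\,S(p_s).$$

Now sum (8) over $t\le T-d$. Each $s$ occurs at most $d$ times, and $e^{1/12}d/b_s\le1/22$. With $\epsilon_t=d\sqrt{\theta_t}/b_t$, we obtain
$$U\le\frac{U+\Pi}{22}+1.58\sum_{t\le T}\epsilon_t\,\mathbb ES(p_t).\tag{9}$$
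This inequality takes the place of the pathwise drift lemma.

**Self-bounding analysis.** Put
$$n_k=\sum_{t\le T}\mathbb Ep_t(k),\quad\bar R=\sum_{k\ne k^*}\Delta_kn_k,\quad\Gamma=\sum_{k\ne k^*}\frac1{\Delta_k},\quad c=\frac{C_T}{\log K},\quad\Lambda=4+\log T .$$
Solve (9) for $U$ and substitute into Lemma 3. Since $\nu_t\ge0$, and $p_1,\dots,p_d$ contribute at most $d$ to $\bar R$,
$$\tfrac{47}{48}\bar R\le d+1.05\,\Pi+\sum_{t\le T}\Big(\frac3{Va_t}+1.7\epsilon_t\Big)\mathbb ES(p_t).\tag{10}$$
We bound every sum in (7) and (10) by a multiple of $\sum_{k\ne k^*}\sqrt{n_k}\le\sqrt{\Gamma\bar R}$. We use the calculus inequalities
$$\log^2K\le\min\big\{5(K-1)^{1/3},\ \tfrac43(K-1)^{2/3},\ \tfrac23(K-1)\big\}.\tag{11}$$
(The ratios of $\log^2K$ to the three powers are unimodal, with maxima below 4.88, 1.27 and 0.65.)

*Terms with $S$.* For deterministic weights $w_t$, Cauchy–Schwarz and Jensen give $\sum_tw_t\mathbb ES(p_t)\le\|w\|_2\sum_{k\ne k^*}\sqrt{n_k}$. The weights that occur satisfy
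$$\sum_{t\le T}4(\sqrt t-\sqrt{t-1})^2\le\Lambda,\qquad\sum_{t\le T}\frac1{(Va_t)^2}\le\frac\Lambda{\alpha^2V},$$
and, by $d^2\le2DC$ and (11),
$$\sum_{t\le T}\epsilon_t^2\le12d^2C_T\int_0^\infty\Big(\frac{4\alpha^2Cs}{\log K}+\beta^2\Big)^{-3/2}\mathrm ds=\frac{6d^2C_T\log K}{\alpha^2C\beta}\le\frac{5c}{4\alpha^2}.$$

*The term with $H$.* Since $x_{k^*}\log(1/x_{k^*})\le1-x_{k^*}$, we have $H(x)\le\sum_{k\ne k^*}\int_0^{x_k}\log(1/s)\,\mathrm ds$.

The sequence $(C_t)_{t\ge0}$ is concave, where at $t=1$ we use $C_2\le2C_1$. So is the geometric mean $\rho_t=\sqrt{tC_t}$. Any $N\le T$ of its increments therefore sum to at most $\rho_N\le\sqrt{C_TN}$.

Fix $k$ and let $N(s)=\#\{t\le T:p_t(k)>s\}$. Then
$$\sum_{t\le T}(\rho_t-\rho_{t-1})\int_0^{p_t(k)}\log\frac1s\,\mathrm ds\le\int_0^1\sqrt{C_TN(s)}\,\log\frac1s\,\mathrm ds\le\Big(2C_T\sum_{t\le T}p_t(k)\Big)^{1/2}.$$
The last step is Cauchy–Schwarz, with $\int_0^1\log^2s\,\mathrm ds=2$ and $\int_0^1N(s)\,\mathrm ds=\sum_tp_t(k)$. The right side has expectation at most $\sqrt{2C_Tn_k}$.

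Substituting these bounds into (7) and (10) gives
$$\tfrac{47}{48}\bar R\le Q\sqrt{\Gamma\bar R}+1.09\,I,\qquad Q=\Big(1.05\alpha+\frac3\alpha\Big)\sqrt{\Lambda/V}+\Big(3\alpha+\frac2\alpha\Big)\sqrt c .$$
An inequality $y\le A\sqrt y+B$ implies $y\le A^2+2B$. By Lemma 2, we conclude that
$$R_T(v)\le e^{1/6}\bar R\le\tfrac54Q^2\Gamma+\tfrac83I.\tag{12}$$

**The constants.** The right side of (5) exceeds 55, so we may assume $T\ge55$, and then $\Lambda\le2\log T$. From (11), $D\le C_T/2$ and $\Gamma\ge K-1$, we get $I\le2\omega\sqrt K+43c\Gamma$.

- For the adjusted rates, $Q=4.05\sqrt{\Lambda/V}+5\sqrt c$. Using $(x+y)^2\le2x^2+2y^2$, the bound (12) is at most $(83\log T/V+178c)\Gamma$. This proves (5).
- For the original rates, $Q=4.95\sqrt{\Lambda/V}+12.5\sqrt c$. Also $2\omega\sqrt K\le52c\Gamma$, because $\sqrt K\log K\le K-1$. Using $(x+y)^2\le4x^2+\frac43y^2$, the bound (12) is at most $(246\log T/V+514c)\Gamma$. This is below three times the right side of (5).

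The message size was established in Section 4.2. ∎

## 6 Why the Repairs Are Needed

Both examples use the original rates and the complete graph with $P_{uv}=1/V$, so $D=1$ and $\sigma=0$.

**The additive term.** Let $K=V=T^2$ with $T\ge5$. Give arm 1 loss 0 and every other arm loss 1, for all agents and rounds. Then $z_{v,t}(1)=0$. By (3), the average $\bar z$ of the other coordinates of $z_{v,t}$ has expectation at most $2T$.

Average the optimality condition (13) of Section 8 over $k\ne1$. Since the function $\phi_t$ there is concave and increasing,
$$\bar z\ge\phi_t(x_{v,t}(1))-\phi_t\big(1/(K-1)\big).$$
Thus $x_{v,t}(1)\ge1/4$ forces $\bar z\ge52(\sqrt{K-1}-2)\ge26T$. By Markov's inequality this has probability at most $1/13$, so $R_T(v)\ge9T/13$.

The adversarial bound stated by Hu et al. is $O(T^{2/3}\log T)$ on this instance, so it fails for large $T$. The cause is their equation (30), which omits a factor $K$ multiplying $169V^2D$.

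**The message size.** Let $K=2$ and let all losses equal 1. As $V\to\infty$, we have $\theta_1\to3/4>1/2$. For large $V$, every agent therefore creates a record in round 1. Under flooding, each message in round 2 contains at least $V-1$ records.

## 7 Conclusion

Both regret bounds for FedFTRL follow from one inequality for a delayed virtual learner. The effect of stale importance weights needs to be controlled only in expectation. With adjusted rates and tree summation, this recovers every conclusion stated by Hu et al. We have not determined whether the factor 3 in the stochastic bound for the original rates can be removed.

## References

N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Delay and cooperation in nonstochastic bandits. *Journal of Machine Learning Research*, 20, 2019.

J. C. Duchi, A. Agarwal, and M. J. Wainwright. Dual averaging for distributed optimization: Convergence analysis and network scaling. *IEEE Transactions on Automatic Control*, 57(3), 2012.

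Z. Hu, Z. Wang, and C. Chen. A near-optimal best-of-both-worlds algorithm for federated bandits. In *ICLR*, 2026.

T. Jin, T. Lancewicki, H. Luo, Y. Mansour, and A. Rosenberg. Near-optimal regret for adversarial MDP with delayed bandit feedback. In *NeurIPS*, 2022.

W.-C. Lee and F. Orabona. A best-of-both-worlds proof for Tsallis-INF without Fenchel conjugates. arXiv:2511.11211, 2025.

S. Masoudian, J. Zimmert, and Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. In *NeurIPS*, 2022.

H. Qiu, M. Zhang, and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. arXiv:2602.06404, 2026.

C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

J. Yi and M. Vojnovic. Doubly adversarial federated bandits. In *ICML*, 2023.

H. Zhang, X. Wang, H.-X. Chen, H. Qiu, L. Yang, and Y. Gao. Near-optimal regret bounds for federated multi-armed bandits with fully distributed communication. In *UAI*, 2025.

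Z. Zhu, J. Zhu, J. Liu, and Y. Liu. Federated bandit: A gossiping approach. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 5(1), 2021.

J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. In *AISTATS*, 2020.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22(28), 2021.

## 8 Proof of Lemma 1

Let $\phi_t(s)=a_t(1-s^{-1/2})+b_t\log s$ for $s>0$. Up to a constant on the simplex, $-h_t(x)$ equals $\sum_k\int_0^{x_k}\phi_t$. Since $\phi_t$ is strictly increasing and $\phi_t(0+)=-\infty$, the minimizer $X_t(z)$ is unique and has positive coordinates. For a distribution $x$,
$$x=X_t(z)\iff\phi_t(x_k)+z_k\text{ does not depend on }k.\tag{13}$$

(a) By (13), $\phi_t(y_k)-\phi_t(x_k)=\lambda-g_k$ for some $\lambda$. Some coordinate does not decrease and some coordinate does not increase, so $0\le\lambda\le\|g\|_\infty$. Both summands of $\phi_t$ are increasing, so $b_t\log(y_k/x_k)$ lies between $0$ and $\lambda-g_k$. This proves the first claim. It also gives $y_k\ge x_ke^{-g_k/b_t}\ge x_k-x_kg_k/b_t$, which proves the second.

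(b) Apply (a) with $g=m_s$, and use $\mathbb E_s\langle X_t(L_s),m_s\rangle\le1$.

(c) Let $y=p_{t+1}$ and $g_k=\phi_t(y_k)-\phi_{t+1}(y_k)\ge0$. By (13), $y=X_t(L_{t+1-d}-g)$. The claim follows from (a), because
$$\langle y,g\rangle=(a_{t+1}-a_t)\Big(\sum_k\sqrt{y_k}-1\Big)+(b_{t+1}-b_t)H(y)\le\pi_{t+1}.\qquad∎$$

## 9 Proof of Lemma 2

Unrolling (3) gives
$$z_{v,t}-L_{t-d}=\sum_{n\ge0}\sum_u\lambda_{n,u}\,\tilde\ell_{u,t-1-n},\qquad\lambda_{n,u}=(P^n)_{uv}-\frac{\mathbb I(n\ge d)}V.\tag{14}$$
Only truncated estimates appear on the right. Let $w_n=\sum_u|\lambda_{n,u}|$. Then $w_n=1$ for $n<d$, and (1) gives $w_n\le\min\{2,\sqrt{V-1}\,V^{-n/\tau}\}$ for $n\ge d$.

Bound the sum over $n\ge d$ by the integral over $[0,\infty)$, and split the integral where $\sqrt{V-1}\,V^{-n/\tau}=1$. Since $e(V-1)\le V^2$,
$$\sum_nw_n\le d+\tau\,\frac{\log(V-1)+1}{\log V}\le d+2\tau\le2C .$$
Checking $n\le C$ and $n>C$ separately also shows $w_n\le2^{2-n/C}$. Hence $\sum_nnw_n\le4(C/\log2)^2\le9C^2$.

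Write the right side of (14) as $g^+-g^-$, according to the signs of the coefficients. By (6), $\|g^+\|_\infty+\|g^-\|_\infty\le b_t/6$. Use Lemma 1(a) to compare both $x_{v,t}$ and $p_t$ with
$$X_t(z_{v,t}+g^-)=X_t(L_{t-d}+g^+).$$
This proves the ratio bound, and it also gives
$$b_t\,\mathrm{TV}(x_{v,t},p_t)\le\langle p_t,g^+\rangle+\langle x_{v,t},g^-\rangle\le e^{1/6}\langle p_t,g^++g^-\rangle .$$

The distribution $y=X_t(L_{t-d-n})$ is determined before round $t-1-n$. By Lemma 1(b), $\mathbb E\,\mathrm{TV}(p_t,y)\le n/b_t$. Using (6) again,
$$\mathbb E\langle p_t,\tilde\ell_{u,t-1-n}\rangle\le\mathbb E\langle y,\tilde\ell_{u,t-1-n}\rangle+\frac{b_t}{12C}\cdot\frac n{b_t}\le1+\frac n{12C}.$$
Summing with the weights $|\lambda_{n,u}|$ gives $b_t\,\mathbb E\,\mathrm{TV}(x_{v,t},p_t)\le e^{1/6}(2C+\frac34C)\le4C$. ∎

## 10 Proof of Lemma 3

Let $\Phi_t(z)=\min_x\{\langle x,z\rangle-h_t(x)\}$, with $x$ in the simplex. This function is nondecreasing in $z$. Testing $x=p_t$ gives $\Phi_{t-1}(L_{t-d})\le\Phi_t(L_{t-d})+\pi_t$. Testing $x=e_{k^*}$ gives $\Phi_T(z)\le z(k^*)$. Since $\Phi_0(0)=0$, telescoping yields
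$$\sum_{t\le T-d}\mathbb E\big[\Phi_{t+d}(L_t+m_t)-\Phi_{t+d}(L_t)\big]\le\sum_{t\le T-d}\mu_t(k^*)+\Pi.\tag{15}$$
It remains to bound each summand from below. Fix $t$ and write $q=q_t$. Let $\Phi,\phi,a,b$ all have index $t+d$.

**Clipping.** Define
$$g_v(k)=\frac{\ell_{v,t}(k)\mathbb I(k_{v,t}=k)}{\max\{x_{v,t}(k),\frac34q_k\}},\qquad g=\frac1V\sum_vg_v,\qquad\bar g=\mathbb E_tg .$$
Directly from the definition,
$$0\le g\le m_t,\qquad\langle q,g\rangle\le\tfrac43,\qquad0\le\bar g\le\mu_t,\qquad\langle q,\mu_t-\bar g\rangle\le U_t.\tag{16}$$

**One step.** Let $\delta_k=g(k)-\langle q,g\rangle\ge-\frac43$. By monotonicity of $\Phi$ and (13),
$$\Phi(L_t+m_t)-\Phi(L_t)\ge\Phi(L_t+g)-\Phi(L_t)=\langle q,g\rangle+\min_x\sum_k\int_{q_k}^{x_k}\big(\delta_k+\phi(s)-\phi(q_k)\big)\,\mathrm ds .$$
Drop the simplex constraint and minimize each integral over $x_k\ge0$. The minimizer satisfies $\phi(x_k)=\phi(q_k)-\delta_k$, so $x_k\le q_ke^{4/(3b)}$. For $s\le q_ke^{4/(3b)}$,
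$$\phi'(s)=\frac a{2s^{3/2}}+\frac bs\ge e^{-2/b}\phi'(q_k)\ge\tfrac89\phi'(q_k).$$
Completing the square gives
$$\Phi(L_t+m_t)-\Phi(L_t)\ge\langle q,g\rangle-\frac9{16}\sum_k\frac{\delta_k^2}{\phi'(q_k)}.\tag{17}$$

**The second moment.** We split $\mathbb E_t\delta_k^2$ into variance and squared mean. Given the past, the vectors $g_v$ are independent, and each has at most one nonzero coordinate. Also $\mathbb E_tg_v(j)^2\le4/(3q_j)$. Hence
$$\mathrm{Var}_t(\delta_k)\le\frac4{3V}\sum_j\frac{(\mathbb I(j=k)-q_j)^2}{q_j}=\frac{4(1-q_k)}{3Vq_k}.$$
For the squared means, centering at the $q$-mean minimizes the weighted sum of squares. So (16) gives
$$\sum_kq_k(\mathbb E_t\delta_k)^2\le\sum_kq_k\big(\bar g(k)-\mu_t(k^*)\big)^2\le\sum_kq_k\big|\bar g(k)-\mu_t(k^*)\big|\le\langle q,|\nu_t|\rangle+U_t .$$

In (17), use $1/\phi'(q_k)\le2q_k^{3/2}/a$ for the variances and $1/\phi'(q_k)\le q_k/b$ for the squared means. With (2) and (16), we obtain
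$$\mathbb E_t\big[\Phi(L_t+m_t)-\Phi(L_t)\big]\ge\langle q,\mu_t\rangle-U_t-\frac{3S(q)}{Va}-\frac{\langle q,|\nu_t|\rangle+U_t}b .$$
Substitute this into (15). Since $b\ge b_t\ge48$ and $S(q)/a=S(p_{t+d})/a_{t+d}$, the lemma follows. ∎
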